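# Air drag and polynomial velocity growth in vehicle platoons under funnel cruise control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much speed a varying aerodynamic drag can build up in a platoon of at most $N$ vehicles under the funnel controller of Berger and Besselink. Let the drag factor range over an interval with endpoint ratio $\Lambda>1$, and let $\alpha\in(0,\frac13)$ solve $(1-\alpha)^3=\Lambda(1-3\alpha)$. For all gains, all bounded masses and every convergent funnel boundary, drag variations alone can produce speeds $N^{\alpha-o(1)}$ behind a leader of constant speed. Among these designs the exponent is optimal: for initial gaps compatible with the funnel, constant boundaries approach it as their width tends to zero. If the drag may vanish, the exponent for such initial gaps is exactly $\frac12$ for every constant boundary.

**Index Terms:** vehicle platoons, string stability, funnel control, aerodynamic drag, performance limitations.

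## I. Introduction

Driving in a platoon reduces aerodynamic drag, but the drag on each vehicle is uncertain and changes with time and location. A guarantee for a platoon controller should survive these variations, however many vehicles take part.

Funnel control [2] is attractive here because it enforces constraints without knowledge of the plant parameters. It was applied to vehicle following in [3]; see [4] for a related design. Berger and Besselink [1] combined it with a time headway policy. Their decentralized controller keeps every gap in a prescribed corridor, and they state velocity bounds independent of the platoon length under a condition on the masses. Their model allows the air density to vary, and they regard drag as harmless because it always opposes the motion.

Obstructions to string stability are known for linear controllers with constant spacing [5], for nonlinear controllers using relative measurements [6], and for bounded linear controllers with time headway [7]. These results concern additive disturbances and do not cover the controller of [1]. A recent design [8] obtains uniform speed bounds under input constraints by adding a barrier at a fixed maximal speed. It does not prescribe a maximal distance, and it leaves the behavior of the controller of [1] open.

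In the present paper we ask whether drag really is harmless for that controller, and if not, how the worst speed depends on the platoon length. We show that an arbitrarily small relative variation of the drag can cause polynomial growth, for all gains and every convergent funnel boundary. For initial gaps compatible with the funnel, we determine the infimum of the growth exponent over these designs. It is the root of a cubic that involves only the ratio of the drag bounds. To our knowledge, neither this growth nor the matching upper bound has appeared before.

The closest mathematical precedents concern Hamilton–Jacobi equations with rough coefficients. Their Hölder regularity was derived from reverse Hölder inequalities in [9], [10], and sharp exponents for such inequalities in one dimension are the subject of [11]. Our lower bound borrows the idea of making the coefficient favorable along a single accelerating curve from the examples in [10], [12], [13]. Those results do not apply directly to a discrete chain with inertia and heterogeneous vehicles. The proofs below are self-contained.

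### A. Nomenclature

We write $y_+=\max\{y,0\}$ for real $y$. For a function $X(t,n)$, subscripts $t,n$ denote partial derivatives and $\nabla X=(X_t,X_n)$. Rectangles are compact and parallel to the axes. The *initial sides* of a rectangle are the two on which $t$ or $n$ is minimal. Constants $c,C>0$ never depend on the platoon length.

### B. Vehicle dynamics

As in [1], a leader with position $x_0$ and velocity $v_0=\dot x_0$ is followed by vehicles

$$
\dot x_i=v_i,\qquad m_i\dot v_i=u_i-r_i(t,x_i)\,v_i|v_i|-F_{i,g}(x_i)-F_{i,r}(v_i)+d_i(t). \tag{1}
$$

Here $m_i$ is the mass, $u_i$ the control force and $d_i\in L^\infty$ a disturbance. The gravity term $F_{i,g}$ is continuous, and the rolling friction $F_{i,r}$ is continuous, odd and nondecreasing. The continuous *drag factor* $r_i$ is half the product of air density, drag coefficient and frontal area.

### C. Control objective

Given $0<d_{\min}<d_{\max}$, the objectives in [1] are to keep $d_{\min}<x_{i-1}-x_i<d_{\max}$ using local measurements, and to achieve *practical velocity string stability*:

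$$
\|v_i\|_\infty\le C_1+C_2\|v_0\|_\infty, \tag{2}
$$

with $C_1,C_2$ independent of $i$ and of the platoon length. We measure the failure of (2) by the exponent with which the largest speed grows in the platoon length.

### D. Organization of the present paper

Section II recalls the controller and introduces coordinates for the closed loop. Section III states and proves the main result. Section IV gives numerical values, and Section V lists what remains open.

## II. Decentralized control design

Let $M=d_{\max}-d_{\min}$ and $h(\xi)=-\frac1\xi-\frac1{M+\xi}$ for $-M<\xi<0$. The controller of [1] is

$$
\boxed{\begin{aligned}
\xi_i&=x_i-x_{i-1}+d_{\min},\\
w_i&=v_i-v_{i-1}+h(\xi_i),\\
Q_i&=-\frac{w_i}{\psi(t)-|w_i|},\\
u_i&=-k_1(v_i-v_{i-1})-k_2(\xi_i+\lambda v_i)+Q_i,
\end{aligned}} \tag{3}
$$

with $k_1,k_2,\lambda>0$ and a positive funnel boundary $\psi\in W^{1,\infty}$. Throughout, $\psi$ is *convergent*, meaning that $\psi(t)\to\gamma>0$ as $t\to\infty$. This includes the exponential boundaries recommended in [1].

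The function $h$ is an increasing bijection onto $\mathbb R$, is odd about $-M/2$, and satisfies

$$
h'=h^2+\tfrac4{M^2}+\tfrac2M\sqrt{h^2+\tfrac4{M^2}}.
$$

Put $\xi^\pm=h^{-1}(\pm\gamma)$, $\mu=8/M^2$ and $\kappa=h'(\xi^\pm)$. Then $\mu\le h'\le\kappa$ on $[\xi^-,\xi^+]$, and

$$
1<\kappa/\mu<1+\tfrac3{16}M^2\gamma^2. \tag{4}
$$

Define

$$
\sigma_i=\xi_i-\xi^-,\quad \bar\sigma=\xi^+-\xi^-,\quad G(\sigma)=h(\xi^-+\sigma)+\gamma,\quad E(Q)=\gamma\Big(1-\frac{Q}{1+|Q|}\Big).
$$

We have $G'(0)=\kappa$, $G(\bar\sigma)=2\gamma$, and $\mu\sigma\le G(\sigma)\le\kappa\sigma$ on $[0,\bar\sigma]$. The function $E$ decreases from $2\gamma$ to $0$ and equals $\gamma/(1+Q)$ for $Q\ge0$.

Equations (1) and (3) give

$$
Q_i=m_i\dot v_i+\lambda k_2v_i+r_iv_i|v_i|+D_i, \tag{5}
$$

where $D_i=k_1\dot\xi_i+k_2\xi_i+F_{i,g}+F_{i,r}-d_i$. If $\psi\equiv\gamma$, then $w_i+\gamma=E(Q_i)$, that is,

$$
\dot\sigma_i=v_i-v_{i-1}=E(Q_i)-G(\sigma_i). \tag{6}
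$$

The following heuristic explains the role of drag. At high and slowly varying speed, (5) and (6) give $\kappa\sigma\approx\gamma/(rv^2)$. If the vehicle index is treated as a continuous variable $n$, the positions, up to fixed offsets, obey $rX_t^2X_n\approx\gamma/\kappa$. The drag factor thus changes how fast a velocity wave travels through the platoon, and a variation that moves with the wave can amplify it.

## III. Main result

Fix $\bar m,\bar d,\bar r>0$, $\underline r\in[0,\bar r]$, $\bar v\ge M/\lambda$ and $\delta\in(0,1)$.

**Assumption 3.1.** Every vehicle satisfies $0<m_i\le\bar m$, $\ |F_{i,g}+F_{i,r}-d_i|\le\bar d$ and $\underline r\le r_i\le\bar r$.

**Assumption 3.2.** The leader satisfies $x_0\in C^2$ and $\|v_0\|_\infty\le\bar v$. Every vehicle satisfies

$$
|v_i(0)|\le\bar v,\qquad |w_i(0)|\le(1-\delta)\psi(0),\qquad |h(\xi_i(0))|\le\psi(0).
$$

The model class of [1] corresponds to $\underline r=0$. The last inequality is what we mean by initial gaps *compatible* with the funnel. It follows from the preceding one if all vehicles start with the leader's velocity.

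A *solution* is an absolutely continuous function on some interval $[0,T]$ that satisfies $-M<\xi_i<0$ and $|w_i|<\psi$, and solves (1), (3) almost everywhere. Let $V_N$ be the supremum of $|v_i(t)|$ over all solutions for all platoons of at most $N$ vehicles that satisfy the two assumptions. The *growth exponent* of the design is

$$
\alpha^*=\limsup_{N\to\infty}\frac{\log V_N}{\log N}.
$$

The map $a\mapsto(1-a)^3/(1-3a)$ increases from $1$ to $\infty$ on $[0,\frac13)$. We denote its inverse by $\alpha(\cdot)$. If $\underline r>0$, we put

$$
\Lambda=\bar r/\underline r,\qquad \Lambda_\gamma=\Lambda\big(1+\tfrac3{16}M^2\gamma^2\big).
$$

**Theorem 3.3.** Consider (1), (3) under Assumptions 3.1 and 3.2, with arbitrary $k_1,k_2,\lambda>0$ and a convergent funnel boundary with limit $\gamma$.

(i) If $\psi\equiv\gamma$, then $V_N\le C\sqrt N$.

(ii) If $\psi\equiv\gamma$ and $\underline r>0$, then $V_N\le CN^{\alpha(\Lambda_\gamma)}$.

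(iii) Let $\underline r<\bar r$. Let $0<a<\alpha(\Lambda)$ if $\underline r>0$, and $0<a<\frac12$ if $\underline r=0$. Then $V_N\ge N^a$ for all large $N$. Such a speed occurs for any prescribed masses in $(0,\bar m]$ and any common rolling friction $F_r$ with $|F_r|\le\bar d$, in a scenario where:

- the road is flat and $d_i=0$;
- the leader has a constant speed $v_*\in(0,\frac M{2\lambda})$, independent of $N$;
- all vehicles start with speed $v_*$ and gap $\frac12(d_{\min}+d_{\max})$;
- all vehicles see the same drag field $r_i(t,x)=r(t,x)$.

Consequently, if $\underline r=0$, then $\alpha^*=\frac12$ for every constant boundary. If $0<\underline r<\bar r$, then for every choice of gains

$$
\inf_{\psi\ \mathrm{convergent}}\alpha^*=\alpha(\Lambda).
$$

*Proof.* The last two statements follow from (i)–(iii), since $\Lambda_\gamma\to\Lambda$ as $\gamma\to0$. Steps 1–3 prove the upper bounds, and Steps 4–7 prove the lower bound.

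*Step 1: We collect properties of solutions for $\psi\equiv\gamma$.* Fix a solution on $[0,T]$ for a platoon of $N$ vehicles, and regard $r_i$ as a continuous function of time along it. Assumption 3.2 gives $\sigma_i(0)\in[0,\bar\sigma]$ and $|Q_i(0)|\le1/\delta$. By (6), $\dot\sigma_i>0$ at $\sigma_i=0$ and $\dot\sigma_i<0$ at $\sigma_i=\bar\sigma$. Hence

$$
0\le\sigma_i\le\bar\sigma,\qquad|\dot\sigma_i|\le2\gamma,\qquad|D_i|\le\bar D:=2\gamma k_1+k_2M+\bar d.
$$

Steps 2 and 3 use only (5), (6), these bounds, and the bounds on $m_i$, $r_i$, $v_0$ and $v_i(0)$. All of them are preserved by

$$
(v_i,Q_i,D_i,\sigma_i)\mapsto(-v_i,-Q_i,-D_i,\bar\sigma-\sigma_i).
$$

We may therefore assume that $V:=\max_{0\le i\le N,\,t\le T}|v_i(t)|$ equals $v_j(t_*)$ for some $j$ and $t_*$.

We also use the following observation. If an absolutely continuous function attains its maximum over $[s,t]$ at $t>s$, then its derivative is nonnegative on a set of positive measure in every left neighborhood of $t$. Since $Q_i,v_i,r_i$ are continuous, a bound on $\dot v_i$ obtained in this way may be inserted into (5) at the time $t$ itself, with $D_i$ estimated by $\bar D$. The same applies to minima.

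*Step 2: We show (i).* Let

$$
W_i=\max\Big\{\bar v,\ \frac{2\bar D}{\lambda k_2},\ \max_{[0,T]}v_i\Big\}.
$$

If $W_i>W_{i-1}$, then $W_i=v_i(t)$ for some $t>0$. By Step 1, $Q_i(t)\ge\lambda k_2W_i-\bar D\ge\lambda k_2W_i/2$. Equation (6) gives

$$
W_i-W_{i-1}\le E(Q_i(t))\le\frac{2\gamma}{\lambda k_2W_i}.
$$

Thus $W_i^2-W_{i-1}^2\le4\gamma/(\lambda k_2)$ for every $i$, and summation proves (i).

*Step 3: We show (ii).* Define $q>2$ by $\alpha(\Lambda_\gamma)=1/(q+1)$. By (4) we can choose $0<c_-<\gamma/(\kappa\bar r)$ and $c_+>\gamma/(\mu\underline r)$ with

$$
\frac{c_+}{c_-}<\Lambda_\gamma=\frac{q^3}{(q-2)(q+1)^2}. \tag{7}
$$

Put

$$
X_i(t)=\int_0^tv_0(s)\,ds+\sum_{l=1}^i\sigma_l(t),\qquad Y_i=X_i+\frac{v_i}\kappa,\qquad Z_i=X_i+\frac{v_i}\mu.
$$

Then $\dot X_i=v_i$. Equation (6) and $\mu\sigma\le G(\sigma)\le\kappa\sigma$ imply

$$
Y_i-Y_{i-1}\ge E(Q_i)/\kappa,\qquad Z_i-Z_{i-1}\le E(Q_i)/\mu. \tag{8}
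$$

For $\omega>0$ and $p\in\mathbb R$, the function $\varphi(t)=X_i(t)+v_i(t)/\omega-pt$ satisfies $\dot v_i+\omega(v_i-p)=\omega\dot\varphi$. Variation of constants and integration by parts give, for $s\le t$,

$$
\begin{aligned}
v_i(t)-p={}&e^{-\omega(t-s)}\Big[v_i(s)-p+\omega\big(\varphi(t)-\varphi(s)\big)\Big]\\
&+\omega^2\int_s^te^{-\omega(t-t')}\big(\varphi(t)-\varphi(t')\big)\,dt'.
\end{aligned} \tag{9}
$$

*Step 3a: There is a constant $p_0\ge\bar v$ such that the following holds for $p\ge p_0$ and $i\ge1$.*

(A) If $Y_i(t')-pt'$ attains its minimum over $[0,s]$ at $s$, then $v_i(s)\le p$ and $Y_i(s)-Y_{i-1}(s)\ge c_-p^{-2}$.

(B) If $Z_i(t')-pt'$ attains its maximum over $[s,t]$ at $t>s$, and $v_i(t)\ge p$, then $Z_i(t)-Z_{i-1}(t)\le c_+p^{-2}$.

For (A), apply (9) on $[0,s]$ with $\omega=\kappa$. This gives $v:=v_i(s)\le p$. If $s>0$, Step 1 yields

$$
Q_i(s)\le m_i\kappa(p-v)+\lambda k_2v+r_iv|v|+\bar D\le\bar rp^2+Cp.
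$$

For $v<0$ we used here that $\bar m\kappa|v|-\underline rv^2$ is bounded above. If $s=0$, the final bound follows from $Q_i(0)\le1/\delta$. Now (8) proves (A) for large $p_0$.

For (B), put $v=v_i(t)$ and take $p_0\ge\bar m\mu/(2\underline r)$. Step 1 yields

$$
Q_i(t)\ge-\bar m\mu(v-p)+\underline rv^2-\bar D\ge\underline rp^2-\bar D.
$$

Again (8) proves the claim for large $p_0$.

*Step 3b: We introduce a functional that detects large speeds.* Set

$$
\vartheta=\frac12\Big(\frac1\mu-\frac1\kappa\Big),\qquad\theta=\frac12\Big(\frac1\mu+\frac1\kappa\Big),\qquad p_1=\frac{\mu\vartheta V}2.
$$

We may assume $p_1\ge2p_0$, since otherwise $V$ is bounded by a constant. Define

$$
B_i(t,p)=\max_{0\le s\le t}\big[Z_i(t)-Y_i(s)-p(t-s)\big]-\theta V,
$$

$$
J_i=\max_{0\le t\le T}\int_{p_0}^{p_1}B_i(t,p)_+\,p^{q-1}\,dp.
$$

Up to terms of order $V$, the quantity $B_i(t,p)$ is the largest distance that vehicle $i$ has gained on a point moving at speed $p$. It is continuous in $(t,p)$ and nonincreasing in $p$.

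For the leader and $p\ge p_0$ we have $B_0\le2\bar v/\mu-\theta V<0$, because $\theta V\ge2p_1/\mu$. Thus $J_0=0$.

For vehicle $j$ and $p\in[p_0,p_1]$, let $s$ minimize $X_j(s)-ps$ on $[0,t_*]$. Then $v_j(s)\le p$, and therefore

$$
B_j(t_*,p)\ge V/\mu-p/\kappa-\theta V\ge\vartheta V/2.
$$

Integrating in $p$ gives

$$
J_j\ge cV^{q+1}. \tag{10}
$$

*Step 3c: We show that $J_i\le J_{i-1}+C$.* Assume $J_i>0$, and let $t$ attain the maximum in its definition. The set of $p\in[p_0,p_1]$ with $B_i(t,p)>0$ is an interval with endpoints $p_0<P$, and $B_i(t,P)\ge0$. Let

$$
\bar p=\int_{p_0}^Pp^q\,dp\Big/\int_{p_0}^Pp^{q-1}\,dp\ \in[p_0,P].
$$

For each $p\in[p_0,P]$ choose a minimizer $s_p$ of $Y_i(s)-ps$ on $[0,t]$. Adding the minimizing inequalities for $p$ and $P$ shows that $s_p\le s_P$. Moreover $s_P<t$. Otherwise (A) would give $B_i(t,P)=2\vartheta v_i(t)-\theta V\le\mu\vartheta^2V-\theta V<0$.

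For $t'\in[s_P,t]$, each $s_p$ is admissible in the definition of $B_i(t',p)$. Hence

$$
B_i(t',p)\ge B_i(t,p)+Z_i(t')-Z_i(t)-p(t'-t).
$$

Integrate this over $[p_0,P]$ against $p^{q-1}dp$. By the choice of $t$, it follows that $Z_i(t')-\bar pt'$ attains its maximum over $[s_P,t]$ at $t$.

Now apply (9) with $\omega=\mu$, $p=\bar p$ and $s=s_P$. The integral is nonnegative. Since $B_i(t,P)\ge0$ and $\bar p\le P$, the square bracket satisfies

$$
\frac\mu\kappa v_i(s_P)-\bar p+\mu\big[Z_i(t)-Y_i(s_P)-\bar p(t-s_P)\big]\ge-\frac\mu\kappa V-p_1+\mu\theta V=p_1>0.
$$

Thus $v_i(t)\ge\bar p$. So (B) applies at $t$ with slope $\bar p$, and (A) applies at each $s_p$ with slope $p$. Using the same times for vehicle $i-1$, we obtain

$$
B_{i-1}(t,p)\ge B_i(t,p)-c_+\bar p^{-2}+c_-p^{-2},\qquad p_0\le p\le P.
$$

Consequently,

$$
J_i-J_{i-1}\le\Phi(P):=\int_{p_0}^P\big(c_+\bar p^{-2}-c_-p^{-2}\big)p^{q-1}\,dp.
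$$

The function $\Phi$ depends only on $p_0$, $q$ and $c_\pm$, and it is bounded on bounded intervals. As $P\to\infty$ we have $\bar p/P\to q/(q+1)$, so by (7)

$$
\frac{\Phi(P)}{P^{q-2}}\to c_+\frac{(q+1)^2}{q^3}-\frac{c_-}{q-2}<0.
$$

Hence $\Phi$ is bounded above, and $J_j\le CN$. With (10), this proves (ii).

*Step 4: We identify motions that a drag field can produce.* From now on we are in the setting of (iii). For $v>0$ and $0<\sigma<\bar\sigma$, let

$$
R(v,\sigma)=\frac{E^{-1}(G(\sigma))-k_2(\xi^-+\sigma)-\lambda k_2v-F_r(v)}{v^2}.
$$

By (5) and (6), this is the drag factor for which $(v,\sigma)$ is a steady state when $\psi\equiv\gamma$. For each $v$, it decreases strictly from $+\infty$ to $-\infty$ in $\sigma$. Therefore

$$
\mathcal U=\{(v,\sigma):\ \underline r<R(v,\sigma)<\bar r\}
$$

is open and connected. Put $r_*=\frac12(\underline r+\bar r)$ and $\sigma_*=\bar\sigma/2$, and let $v_*\in(0,\frac M{2\lambda})$ solve $\lambda k_2v+r_*v^2+F_r(v)=k_2M/2$. Then $R(v_*,\sigma_*)=r_*$. In this state $w_i=0$, so it is steady for every $\psi$.

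Let $b=2$ if $\underline r>0$, and $b=1$ if $\underline r=0$. For $q>b$ put

$$
\Gamma=\frac{q^{b+1}}{(q-b)(q+1)^b}.
$$

By the hypothesis on $a$, we can fix $q>b$ such that $a<1/(q+1)$ and, if $b=2$, also $\Gamma<\Lambda$. Choose $A>0$ and a compact interval $I$ whose interior contains $[A,A\Gamma]$, with

$$
I\subset\Big(\frac\gamma{\kappa\bar r},\frac\gamma{\kappa\underline r}\Big)\ \text{ if }b=2,\qquad I\subset\Big(0,\frac\gamma{\kappa\lambda k_2}\Big)\ \text{ if }b=1.
$$

For a large constant $p_*$ with $p_*^{b+1}\ge A$, let

$$
\mathcal W=\{(v,\sigma):\ v\ge p_*/2,\ \sigma v^b\in I\}.
$$

Call a smooth function $X$ *$\eta$-slow* if $|X_{tt}|\le\eta X_t$ and $|X_{tn}|,|X_{nn}|\le\eta X_n$.

**Claim.** If $p_*$ is large enough, then $\mathcal W\subset\mathcal U$, and every compact $\mathcal K\subset\mathcal U$ admits an $\eta\in(0,1]$ with the following property. Let $X$ be $\eta$-slow on $[0,T]\times[0,N']$, with $\nabla X\in\mathcal K\cup\mathcal W$ and with $X=v_*t+\sigma_*n$ near the initial sides. Then, for some $t_0\ge0$, a scenario as in (iii) has a solution with $v_i(t_0+t)=X_t(t,i)$ for $0\le t\le T$ and all integers $0\le i\le N'$.

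To prove this, extend $X$ by $v_*t+\sigma_*n$ for $t<0$, and prescribe

$$
x_i(t)=X(t-t_0,i)+i(\xi^--d_{\min}).
$$

Define $\xi_i,w_i,Q_i$ by (3). These trajectories solve the closed loop if they satisfy the constraints on $\xi_i$ and $w_i$, and the drag factor along them is

$$
\hat r_i=\frac{Q_i-m_i\dot v_i-k_1\dot\xi_i-k_2\xi_i-\lambda k_2v_i-F_r(v_i)}{v_i^2}.
$$

Write $(v,\sigma)=\nabla X(t-t_0,i)$. Since $\sigma_i=\int_{i-1}^iX_n\,dn$, slowness gives

$$
v_i=v,\qquad|\dot v_i|\le\eta v,\qquad e^{-\eta}\le\sigma_i/\sigma\le e^\eta,\qquad|\dot\sigma_i|\le\eta\sigma_i. \tag{11}
$$

We need

$$
0<\sigma_i<\bar\sigma,\qquad|w_i|<\psi,\qquad\underline r<\hat r_i<\bar r. \tag{12}
$$

First let $\psi\equiv\gamma$. If $(v,\sigma)\in\mathcal W$, then

$$
w_i+\gamma=\dot\sigma_i+G(\sigma_i)=\kappa\sigma\big(1+O(\eta+1/p_*)\big).
$$

For small $\eta+1/p_*$ this lies in $(0,\gamma)$, so $Q_i=\gamma/(w_i+\gamma)-1$ and

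$$
\hat r_i\,v^{2-b}=\frac\gamma{\kappa\sigma v^b}-\lambda k_2v^{1-b}+O(\eta+1/p_*).
$$

The implied constants do not depend on $\eta$, $p_*$ or $X$. For $b=2$, the choice of $I$ gives (12). For $b=1$, the right-hand side lies between two positive constants, so (12) holds for large $p_*$. The same computation with $\eta=0$ shows that $\mathcal W\subset\mathcal U$. We fix such a $p_*$. If $(v,\sigma)\in\mathcal K$, then (12) follows from (11) and uniform continuity, after decreasing $\eta$.

Now let $\psi$ be any convergent boundary. For $t\le t_0$ we have $w_i=0$ and $\hat r_i=r_*$. On $[t_0,t_0+T]$, condition (12) consists of finitely many strict inequalities on a compact interval. They persist once $\sup_{t\ge t_0}|\psi(t)-\gamma|$ is small, that is, for large $t_0$.

Finally, define $r(t,\cdot)$ by linear interpolation of the values $\hat r_i(t)$ at the points $x_i(t)$, $i\ge1$. Extend it constantly beyond the outermost points, and freeze it after time $t_0+T$. This field is continuous and Lipschitz in $x$, with values in $[\underline r,\bar r]$. The prescribed trajectories are the unique solution for it, which proves the claim.

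*Step 5: We connect the initial state to $\mathcal W$.* For every $z\in\mathcal U$ there is a smooth function on $[0,1]^2$ that has gradient in $\mathcal U$, equals $v_*t+\sigma_*n$ near the boundary, and has gradient $z$ on some square. The argument is a standard one from convex integration, cf. [14].

Choose closely spaced points $z_0=(v_*,\sigma_*),z_1,\dots,z_L=z$ on a path in $\mathcal U$. Let $\chi$ be a smooth cutoff supported in $(-1,1)^2$ and equal to $1$ near the origin. Start from $v_*t+\sigma_*n$. If the current function has gradient $z_l$ on a square with center $y_l$ and half side $\varrho_l$, add

$$
y\mapsto\chi\big((y-y_l)/\varrho_l\big)\,\langle z_{l+1}-z_l,\ y-y_l\rangle.
$$

The gradient changes by at most $C|z_{l+1}-z_l|$, with $C$ independent of $\varrho_l$, so it stays in $\mathcal U$. It equals $z_{l+1}$ on a smaller square, and induction finishes the construction.

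*Step 6: We construct an amplifying wave.* We show that there is $c_0>0$ such that, for every $K\ge2$, some smooth function $H$ on

$$
\mathcal R=[-3,0]\times\big[-1,\ 1-\tfrac12K^{b-q}\big]
$$

has the following properties:

(a) $H=t+n$ near the initial sides;

(b) $H_t>\frac12$ and $AH_nH_t^b\in I$;

(c) $\nabla H=(K,K^{-b})$ on a rectangle, the *plateau*, with sides $c_0K^{-q-1}$ in $t$ and $c_0K^{b-q}$ in $n$.

Let $\tau(p)=bp^{-b-1}$. For $0\le n<1$ define

$$
P(n)=\min\big\{(1-n)^{-1/(q-b)},K\big\},\qquad\zeta(n)=-b+\frac{q+1}{q-b}\int_0^n\tau(P(n'))\,dn',
$$

$$
t_p^-(n)=-(1-n)\tau(p),\qquad t_p^+(n)=\zeta(n)+\int_0^n\big(\tau(p)-\zeta'(n')\big)_+\,dn'.
$$

Here $P(n)$ will be the peak speed of vehicle $n$, and $(t_p^-,t_p^+)$ the interval on which its speed exceeds $p$. Put

$$
H^0(t,n)=t+n+\int_1^{P(n)}\Big[\big(t-t_p^-(n)\big)_+-\big(t-t_p^+(n)\big)_+\Big]dp,
$$

and $H^0=t+n$ for $n<0$. This function is locally Lipschitz, and it equals $t+n$ for $t\le-b$ as well.

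The derivative $\zeta'$ is continuous and nonincreasing. Define $p^\sharp(n)<P(n)$ by $\tau(p^\sharp)=\zeta'(n)$. For $0<n<1$, the time $t_p^+$ decreases strictly in $p$ for $p<p^\sharp$ and equals $\zeta$ for $p\ge p^\sharp$. The time $t_p^-$ increases strictly in $p$. While $P<K$, direct integration gives $t_P^-=\zeta=t_P^+$. Afterwards $P$ is constant and $t_K^-\le\zeta$.

In particular, the upper limit of integration contributes nothing to $H^0_n$. Using $\partial_nt_p^-=\tau(p)$ and $\partial_nt_p^+=\max\{\zeta',\tau(p)\}$, we find the gradient on the two sides of the curve $t=\zeta(n)$. Below, $|\cdot|$ denotes Lebesgue measure.

- For $t<\zeta(n)$, we have $\nabla H^0=(v,v^{-b})$ with $v=1+|\{p\in[1,P]:t_p^-<t\}|$.
- For $t>\zeta(n)$, we have $\nabla H^0=(v,S(v))$ with $v=1+|\{p\in[1,P]:t_p^+>t\}|$ and
$$
S(v)=v^{-b}+\int_v^P\big(\zeta'(n)-\tau(p)\big)_+\,dp.
$$

By dominated convergence, the gradient is continuous on each side up to the curve. At $n=0$ it is continuous with value $(1,1)$. The one-sided limits on the curve are the points of the graph of $S$ with $v=P$ and $v=\max\{1,p^\sharp\}$. On $[p^\sharp,P]$ the function $S$ is affine, namely $S(v)=P^{-b}+\zeta'(n)(P-v)$. So the segment joining the two limits also lies on the graph of $S$.

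For $v=yP\in[p^\sharp,P]$ we have

$$
1\le v^bS(v)=y^b\Big(1+\frac{b(q+1)}{q-b}(1-y)\Big)\le\Gamma,
$$

because the polynomial in $y>0$ attains its maximum $\Gamma$ at $y=q/(q+1)$. For $v\le p^\sharp$ the integral in $S$ does not depend on $v$. There $v^bS(v)$ is at least $1$ and increasing in $v$, so the same bounds hold.

It follows that every point of $\mathcal R$ has a neighborhood on which $\nabla H^0$ takes values, almost everywhere, in a convex subset of the open set $\{v>\frac12,\ A\sigma v^b\in\operatorname{int}I\}$. By compactness, convolution with a radial mollifier of small enough support gives a smooth $H$ satisfying (a) and (b).

For (c), note that $\nabla H^0=(K,K^{-b})$ on the set

$$
\tfrac12K^{b-q}<1-n<K^{b-q},\qquad t_K^-(n)<t<\min\{\zeta(n),0\}.
$$

In the coordinates $\big(K^{q+1}t,\ K^{q-b}(1-n)\big)$, this is a nonempty open set independent of $K$. It contains a closed square of some side $c_0$, on which a sufficiently fine mollification changes nothing.

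*Step 7: We show (iii).* Take the function from Step 5 with $z=(p_*,Ap_*^{-b})$. Let $\mathcal K$ be the range of its gradient, and let $\eta$ be given by Step 4. Fix $a'$ with $a<a'<1/(q+1)$, and then $K\ge2$ so large that

$$
3K^{-1/a'}\le c_0K^{-q-1}. \tag{13}
$$

For a small $T_0\le1$ and $l\ge0$, put

$$
\nu_l=K^lp_*,\qquad T_l=T_0K^{-l/a'},\qquad L_l=T_l\nu_l^{b+1}/A\ \ge T_l.
$$

By *block $l$* we mean the function $\nu_lT_l\,H(t/T_l,n/L_l)$, up to a translation and an additive constant. By (b), its gradient lies in $\mathcal W$. The gradient equals $(\nu_l,A\nu_l^{-b})$ near the initial sides and $(\nu_{l+1},A\nu_{l+1}^{-b})$ on the plateau.

The domain of block $l$ has sides at most $3T_l$ and $3L_l$. For small $T_0$, block $0$ fits into the square from Step 5. By (c) and (13), block $l+1$ fits into the plateau of block $l$.

Insert blocks $0,\dots,\ell-1$ one after another. After each insertion, discard all points whose $t$ or $n$ coordinate exceeds the range of the new block. By (a), with the right additive constant, the function stays smooth. We obtain a function $\tilde H$ on a rectangle in $[0,1]^2$ with a corner at the origin.

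Let $X(t,n)=N\tilde H(t/N,n/N)$. Its gradient lies in $\mathcal K\cup\mathcal W$, and $X=v_*t+\sigma_*n$ near the initial sides. All blocks are rescalings of one smooth function whose first derivatives are positive. Since $L_l\ge T_l\ge T_\ell$, the function $X$ is therefore $C/(NT_\ell)$-slow, with $C\ge1$ independent of $\ell$ and $N$.

Let $\ell$ be the largest integer with $NT_\ell\ge C/\eta$. Then Step 4 realizes $X$ in a platoon of at most $N$ vehicles. The last plateau has length at least $NT_\ell\ge1$ in $n$, so it contains a vehicle. That vehicle reaches the speed

$$
\nu_\ell\ge\frac{p_*}K\Big(\frac{\eta T_0N}C\Big)^{a'},
$$

which exceeds $N^a$ for large $N$. This completes the proof. ∎

**Remark 3.4.** The scenario in (iii) satisfies Assumptions 3.1 and 3.2 of [1], whereas [1, Thm. 3.4] asserts velocity bounds independent of $N$. There is no formal contradiction, because that theorem also needs [1, Assumption 3.3]. This requires, from some index on, $|m_i-m_{i-1}|\le\tilde pm_i$ and $m_i\le\tilde qm_{i-1}$ with $(1+\tilde p)\tilde q<1$. These inequalities imply

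$$
m_{i-1}\le(1+\tilde p)m_i\le(1+\tilde p)\tilde q\,m_{i-1}<m_{i-1},
$$

so no sequence of positive masses satisfies them. Since (iii) allows arbitrary bounded masses, no other condition on the masses alone can restore (2) for convergent boundaries. The safety guarantee for a fixed platoon is not affected.

**Remark 3.5.** The drag field in (iii) depends on $N$, but a single field already violates (2). The functions in Step 5 agree with the steady motion near the whole boundary of the square. After sufficient enlargement, Step 4 realizes each of them as a finite episode that restores the initial formation and leaves the vehicles further back undisturbed. Concatenate such episodes, each started late enough, with target speeds tending to infinity. This gives one drag field with $\sup_i\|v_i\|_\infty=\infty$ and $v_0\equiv v_*$.

**Remark 3.6.** The cubic gives $\alpha(\Lambda)\le\sqrt{(\Lambda-1)/3}$, with asymptotic equality as $\Lambda\to1$. For a common constant drag factor, (ii) therefore yields $\alpha^*\le M\gamma/4$ when $\psi\equiv\gamma$. This holds in the presence of slopes, disturbances and unequal masses, and a narrow funnel makes it arbitrarily small. The positive floor $\alpha(\Lambda)$ is due to the variation of the drag.

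## IV. Illustration

The optimal exponent is very sensitive to small uncertainty:

| $\Lambda$ | $1.01$ | $1.1$ | $27/16$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha(\Lambda)$ | $\approx0.053$ | $\approx0.142$ | $1/4$ | $2-\sqrt3$ | $\to1/3$ |

The limit $\frac13$ differs from the exponent $\frac12$ for $\underline r=0$. In the latter case, the linear term $\lambda k_2v$ can remain the dominant resistance at all speeds.

Take $\Lambda=1.1$ and the corridor width $M=13$ from [1]. For $\psi\equiv0.02$, Theorem 3.3 gives $0.141\le\alpha^*\le0.149$. For $\psi\equiv1$ it gives only $0.141\le\alpha^*\le0.331$.

These statements are asymptotic, and our constants are far from optimized. With the gains simulated in [1], the drag exceeds $\lambda k_2v$ only above about $3600$ m/s. The theorem limits which guarantees can hold for all platoon lengths. It does not predict poor behavior for the twenty vehicles considered there.

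## V. Conclusion

Varying air drag destroys practical velocity string stability of the controller of [1], for all gains and every convergent funnel boundary. For compatible initial gaps and a drag ratio $\Lambda$, the infimum of the growth exponent over these designs is the root in $(0,\frac13)$ of $(1-\alpha)^3=\Lambda(1-3\alpha)$. Without a positive lower bound on the drag, every constant boundary has exponent $\frac12$.

Two questions remain open. For $\underline r>0$ and a fixed constant boundary, we have only located the exponent in $[\alpha(\Lambda),\alpha(\Lambda_\gamma)]$. We have also not treated upper bounds for nonconstant boundaries, or lower bounds for boundaries without a limit.
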